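# ON BOUNDED SCORES AND THE UNIVERSAL CONSISTENCY AND OPTIMALITY OF CROSS-VALIDATED KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

*Abstract*: Let $f_{nH}$ be the kernel estimate of a univariate density $f$, where $H$ is chosen from $(0,\infty)$ by leave-one-out cross-validation of the proper scoring rule generated by a continuous strictly increasing function $\psi$. The choices $\psi(t)=2t$ and $\psi(t)=\log t$ give $L_2$ and likelihood cross-validation. Assume that the kernel is a symmetric unimodal Lipschitz density of compact support, and that $\psi$ grows at most polynomially. We show that $\int|f_{nH}-f|\to0$ for all $f$ if and only if $\psi$ is bounded. For bounded $\psi$ satisfying a shape condition, such as $\psi(t)=t/(1+t)$, we also show that

$$D(f,f_{nH})\Big/\inf_{h>0}D(f,f_{nh})\to1\quad\text{almost surely, for every density } f.$$

Here $D$ is the Bregman divergence of $\psi$, which tends to zero exactly when the $L_1$ error does.

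*AMS Subject Classifications*: 62G07, 62G20.

*Keywords*: density estimation, universal consistency, cross-validation, proper scoring rule, asymptotic optimality, kernel estimate.

## 1. Introduction

A program that smooths data automatically has no say in which data it receives. Its smoothing rule should be safe for every density, and one would like it to be efficient for every density too. We study these two requirements for the kernel estimate

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=\frac1hK\Big(\frac xh\Big)$$

(Rosenblatt, 1956; Parzen, 1962), where $X_1,\dots,X_n$ are i.i.d. with density $f$ on the line. Let $f_{nhi}$ be the estimate based on the $n-1$ observations other than $X_i$, and put $J_n(h)=\int|f_{nh}-f|$.

A data-based smoothing factor $H$ is *universally consistent* if $J_n(H)\to0$ in probability for every $f$. It is *asymptotically optimal* for a loss if the loss at $H$, divided by the smallest loss over all $h$, tends to one. The earlier work falls into four groups.

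(A) $L_2$ cross-validation (Rudemo, 1982; Bowman, 1984; Hall, 1983) is asymptotically optimal in $L_2$ for every bounded density (Stone, 1984). Later $L_2$ results with constant one also assume boundedness (Wegkamp, 1999; Lerasle, Magalhães and Reynaud-Bouret, 2015). Devroye (1989a) showed that an infinite peak can destroy even the consistency of $L_2$ cross-validation, and concluded that the method should be modified before it is used routinely.

(B) Likelihood cross-validation is consistent for bounded densities of compact support (Chow, Geman and Wu, 1983). With a kernel of compact support, heavy tails make it non-consistent (Schuster and Gregory, 1981; Broniatowski, Deheuvels and Devroye, 1989). Optimality results need conditions on the tails (Hall, 1987), or estimates bounded away from zero and infinity together with large validation samples (van der Laan, Dudoit and Keleş, 2004).

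(C) Methods that work for all densities have been built on other principles. The double kernel method is universally consistent (Devroye, 1989b). The combinatorial method of Devroye and Lugosi (1996, 1997) asymptotically comes within a factor 3 of the best expected $L_1$ error for all $f$. Robust tests give Hellinger bounds up to a constant factor (Birgé, Magalhães and Massart, 2015). These guarantees do not give the constant one.

(D) The criteria in (A) and (B) belong to a well-known family of proper scoring rules, whose losses are the divergences of Bregman (1967); see Gneiting and Raftery (2007). The family includes the density power divergences of Basu, Harris, Hjort and Jones (1998). Deriving a cross-validation criterion from a loss goes back at least to Bowman (1984), and Zhang (2008) cross-validates Bregman losses in regression.

Thus one classical criterion fails because of peaks and the other because of tails. We ask which criteria in the family (D) never fail, and whether any of them enjoys Stone's theorem with no condition on $f$.

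Throughout, $K$ is a symmetric, unimodal, absolutely continuous density with

$$|K'(z)|\le C(1+|z|)^{-3}.\tag{1}$$

The Epanechnikov, triangular, normal, Laplace and Cauchy kernels qualify. A *score* is a continuous strictly increasing function $\psi$ on $(0,\infty)$ for which $\chi(t)=\int_0^ts\,d\psi(s)$ is finite. We set $\psi(0)=\psi(0+)$, and normalize this value to zero when it is finite. The criterion is

$$C_n(h)=\int\chi(f_{nh})-\frac1n\sum_{i=1}^n\psi\big(f_{nhi}(X_i)\big),$$

and $H$ is any measurable choice with $C_n(H)\le\inf_{h>0}C_n(h)+1/n$. The range of $h$ is not truncated. The infimum exceeds $-\infty$ almost surely, since $K_h(z)\le1/(2|z|)$. The scores $2t$ and $\log t$ give (A) and (B).

**Theorem 1.** (i) *If $\psi$ is bounded, then $J_n(H)\to0$ almost surely for every density $f$.*

(ii) *If $\psi(0)=-\infty$ and $K$ has compact support, then $J_n(H)\to2$ in probability when $f(x)=(1+x)^{-2}$, $x\ge0$.*

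(iii) *If $\psi(0)=0$, $\psi$ is unbounded, and $\liminf_{t\to\infty}\psi(2t)/\psi(t)<\infty$, then $\limsup_nEJ_n(H)=2$ for some nonincreasing density on $[0,1]$.*

*In particular, if $K$ has compact support and $\psi$ grows at most polynomially, then $H$ is universally consistent if and only if $\psi$ is bounded.*

Part (ii) is the argument of Schuster and Gregory, included to complete the classification. Part (iii) shows that the failure found by Devroye is not caused by the square. It occurs for every positive power, for the compromise $\log(1+t)$ between (A) and (B), and for unbounded scores of arbitrarily slow growth. We do not classify scores with $\psi(2t)/\psi(t)\to\infty$.

For a bounded score, put $\phi(u)=\int_0^u\psi$ and

$$d(u,v)=\int_v^u(u-s)\,d\psi(s)=\phi(u)+\chi(v)-u\psi(v),\qquad D(f,g)=\int d\big(f(x),g(x)\big)\,dx.$$

We write $D_n(h)=D(f,f_{nh})$. By Lemma 2 below, $D$ is finite for all pairs of densities, and $D(f,g_n)\to0$ if and only if $\int|g_n-f|\to0$.

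Call a score *regular* if it is bounded and continuously differentiable on $[0,\infty)$, $\psi'(t)$ is nonincreasing, and $(1+t)^2\psi'(t)$ is nondecreasing. One example is

$$\psi(t)=\frac t{1+t},\qquad\chi(t)=\log(1+t)-\frac t{1+t},\qquad d(u,v)=\frac{1+u}{1+v}-1-\log\frac{1+u}{1+v}.$$

Another has $\psi'(t)=2\min\{1,(1+M)^2/(1+t)^2\}$. Its criterion and loss are exactly those of $L_2$ cross-validation as long as the functions involved stay below $M$.

**Theorem 2.** *If $\psi$ is regular, then for every density $f$ and every $\alpha<1/12$,*

$$\frac{D_n(H)}{\inf_{h>0}D_n(h)}=1+o(n^{-\alpha})\quad\text{almost surely}.$$

Behind Theorem 2 is a finite-sample inequality whose constants do not involve $f$. Let $\xi_n=\int\chi(f)-n^{-1}\sum_i\psi(f(X_i))$, which does not depend on $h$.

**Theorem 3.** *Let $\psi$ be regular and $0<\varepsilon\le1$. There is a constant $C=C(K,\psi,\varepsilon)$ such that, for every density $f$ and every $n\ge3$, with probability at least $1-Cn^{-7}$,*

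$$|C_n(h)-\xi_n-D_n(h)|\le C(\log n)^C\Big(\sqrt{D_n(h)/n}+1/n\Big)\quad\text{for all }h\ge\varepsilon/n.\tag{2}$$

*On this event, any $H'$ that minimizes $C_n$ over $[\varepsilon/n,\infty)$ to within $1/n$ satisfies*

$$\sqrt{D_n(H')}\le\inf_{h\ge\varepsilon/n}\sqrt{D_n(h)}+4C(\log n)^Cn^{-1/2}.\tag{3}$$

A bounded score refers to a unit of length, but the data can supply the unit. Let $F_n^{-1}$ be the empirical quantile function, and put

$$\hat\sigma=\int_{1/4}^{1/2}\big(F_n^{-1}(1-u)-F_n^{-1}(u)\big)\,du.$$

For every density, $\hat\sigma$ tends almost surely to a limit $\sigma\in(0,\infty)$.

**Corollary.** *Let $\psi$ be regular, and choose $H$ with the score $\psi(\hat\sigma t)$. The criterion is invariant under $X_i\mapsto bX_i+c$, $h\mapsto|b|h$, $b\ne0$. For every density, almost surely, $J_n(H)\to0$ and $H$ is asymptotically optimal for the divergence of the score $\psi(\sigma t)$.*

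To our knowledge, no published choice of $h$ has been shown to attain the constant one, for all densities, in a loss that defines $L_1$ convergence. The optimality is for $D$; we make no claim about the ratio of $L_1$ errors.

Sections 2 to 4 prove Theorem 1. Section 5 reduces the other statements to three estimates, which are established in Sections 6 and 7. The letters $c,C$ denote positive constants that may change from line to line, and $|A|$ is the Lebesgue measure of a set $A$. Bounded scores are scaled so that $0\le\psi\le1$. This only multiplies the tolerance $1/n$ by a constant, which affects none of the arguments.

## 2. Three deterministic lemmas

**Lemma 1.** *For every $f$ and $\delta>0$ there is $\varepsilon>0$ such that, for every sample, $J_n(h)\ge2-\delta$ whenever $nh\le\varepsilon$ or $h\ge1/\varepsilon$.*

**Lemma 2.** *Let $\psi$ be a bounded score. For every $f$ and $\delta\in(0,1)$ there is $B<\infty$ such that, for all densities $g$,*

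$$D(f,g)\le\int|f-g|\le\delta+B\,D(f,g).$$

**Lemma 3.** *Let $k\ge0$ be bounded, symmetric and nonincreasing on $[0,\infty)$. For all points $y,x_1,\dots,x_n$ and every probability measure $\mu$,*

$$\text{(a)}\quad\sum_{j=1}^n\frac{k(x_j-y)}{1+k(x_j-y)+\sum_{l\ne j}k(x_j-x_l)}\le2(1+\log n),$$

$$\text{(b)}\quad\int\frac{k(x-y)}{1+k*\mu(x)}\,\mu(dx)\le2\log(1+k(0)).$$

Lemma 1 is a form of Lemmas 1 and 2 of Devroye (1989a). Lemma 3 is a univariate relative of the covering lemma of Devroye and Krzyżak (1989).

**Proof of Lemma 1.** We have $J_n(h)=2-2\int\min(f,f_{nh})$. If $h\ge1/\varepsilon$, the last integral is at most $\int\min(f,\varepsilon K(0))$. If $nh\le\varepsilon$, let $A$ be the set of points within $h/\sqrt\varepsilon$ of an observation. Then $|A|\le2\sqrt\varepsilon$, and the integral is at most $\int_Af+\int_{|z|>1/\sqrt\varepsilon}K$. Both bounds tend to zero with $\varepsilon$, uniformly over samples. □

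**Proof of Lemma 2.** The first inequality follows from $0\le d(u,v)\le|u-v|$. For the second, choose $b>1$ such that $f$ has mass at most $\delta/4$ outside $\{1/b\le f\le b\}$. For $1/b\le u\le b$ and $v\le(1-\delta/4)u$, continuity and strict monotonicity of $\psi$ give

$$d(u,v)\ge d\big(u,(1-\delta/4)u\big)\ge c>0.$$

Hence $(u-v)_+\le\delta u/4+(b/c)\,d(u,v)$ for these $u$ and all $v\ge0$. Now use $\int|f-g|=2\int(f-g)_+$. □

**Proof of Lemma 3.** Treat the two sides of $y$ separately. In (a), list the points in $[y,\infty)$ in increasing order. The $j$th point is at least as close to each of its $j-1$ predecessors as it is to $y$. Its term is therefore at most $1/j$.

In (b), $k*\mu(x)\ge k(x-y)\,\mu[y,x]$ for $x\ge y$. The integrand is thus at most $k(0)/(1+k(0)\mu[y,x])$. Its integral over $[y,\infty)$ is at most $\int_0^1k(0)(1+k(0)u)^{-1}du=\log(1+k(0))$. □

## 3. The criterion for a bounded score

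We need two continuity properties. First, (1) gives $K(z)\le C(1+|z|)^{-2}$. Differentiating $K_h$ with respect to $\log h$, we get

$$\|K_h-K_{h'}\|_1\le C|\log(h/h')|,\qquad\|K_h-K_{h'}\|_\infty\le\frac{C|\log(h/h')|}{\min(h,h')}.\tag{4}$$

Second, $\chi(t)=t\psi(t)-\phi(t)$. If $\psi$ is changed by at most $\delta$ in the supremum norm, then $\phi(t)$ and $\chi(t)$ change by at most $\delta t$ and $2\delta t$. Hence

$$C_n(h),\ D_n(h)\text{ and }\xi_n\text{ change by at most }4\delta.\tag{5}$$

**Lemma 4.** *Let $\psi$ be a bounded score and $I_n=[n^{-2},n]$. For every $f$:*

(a) $\sup_{h\in I_n}\big(|C_n(h)-EC_n(h)|+|J_n(h)-EJ_n(h)|\big)\to0$ *almost surely;*

(b) $\liminf_n\inf_{h\notin I_n}C_n(h)\ge0$ *almost surely;*

(c) $\sup_{h>0}\big|EC_n(h)+\int\phi(f)-ED_{n-1}(h)\big|\to0$.

**Proof.** By (5) and uniform approximation, it suffices to treat a nondecreasing Lipschitz function $\psi$ with values in $[0,1]$ that vanishes at zero and is constant on some $[t_0,\infty)$. Then $\chi$ is Lipschitz, and

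$$0\le\psi(s+u)-\psi(s)\le\frac{Cu}{1+s+u},\qquad s,u\ge0.$$

For $k$ as in Lemma 3, put

$$S_k=\frac1n\sum_j\psi\Big(\sum_{l\ne j}k(X_j-X_l)\Big).$$

By Lemma 3(a), replacing one observation changes $S_k$ by at most $C(\log n)/n$, whatever $k$ is. The inequality of McDiarmid (1989) gives

$$P(|S_k-ES_k|>\delta)\le2\exp(-cn\delta^2/\log^2n).\tag{6}$$

Replacing one observation changes $\int\chi(f_{nh})$ and $J_n(h)$ by at most $C/n$, so these obey (6) too. Moreover, $C_n(h)=\int\chi(f_{nh})-S_k$ with $k=K_h/(n-1)$. By (4), $C_n$ and $J_n$ are Lipschitz in $\log h$ on $I_n$, with constant $Cn^2$. A grid of mesh $n^{-3}$ in $\log h$ and the Borel–Cantelli lemma prove (a).

For $h>n$ we have $f_{nhi}\le C/n$, so $C_n(h)\ge-C/n$. For $h<n^{-2}$ we have $K_h(z)/(n-1)\le Cn^{-3}z^{-2}$. Therefore $C_n(h)\ge-S_k$ for all these $h$, where $k(z)=\min(t_0,Cn^{-3}z^{-2})$.

Let $f^*$ be the Hardy–Littlewood maximal function of $f$, which is finite almost everywhere. Since $k*f\le f^*\int k\le Cn^{-3/2}f^*$, conditioning on $X_1$ gives

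$$ES_k\le E\min\big(1,Cn^{-1/2}f^*(X_1)\big)\to0.$$

Together with (6), this proves (b).

Finally, the expression inside the absolute value in (c) equals $E\int(\chi(f_{nh})-\chi(f_{n-1,h}))$. It is $O(1/n)$, because $\int|f_{nh}-f_{n-1,h}|\le2/n$. □

## 4. Proof of Theorem 1

**Part (i).** We use only that $C_n(H)\le\inf_hC_n(h)+o(1)$ almost surely. Define the deterministic functions $r_n(h)=ED_{n-1}(h)$ and $j_n(h)=EJ_n(h)$.

Deterministic smoothing factors with $h\to0$ and $nh\to\infty$ are universally consistent (Devroye, 1983). So $r_n(n^{-1/2})\to0$ by Lemma 2, and Lemma 4 gives

$$C_n(n^{-1/2})\to-\int\phi(f)<0\quad\text{almost surely}.$$

By Lemma 4(b), $H\in I_n$ eventually. Parts (a) and (c) of that lemma then give $r_n(H)\to0$. By Lemma 2, $j_n(h)\le2/n+\delta+Br_n(h)$ for all $h$, where $\delta$ is arbitrary. Hence $j_n(H)\to0$, and Lemma 4(a) gives $J_n(H)\to0$.

**Part (ii).** Suppose $K$ vanishes outside $[-b,b]$. The criterion is finite for large $h$. It is infinite when $bh$ is less than the gap between the two largest observations. For the stated density, this gap divided by $n$ converges in law to a strictly positive random variable. Thus $H\to\infty$ in probability, and Lemma 1 applies.

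**Part (iii).** As in Devroye (1989a), we exhibit a tiny smoothing factor that beats all reasonable ones.

*Constants.* Let $\theta=\sup_{v>0}v|\{K>v\}|$. The quantity $v|\{K>v\}|$ tends to zero with $v$. It is also at most $1-\int_{\{K\le v\}}K$, where the integral is nondecreasing in $v$ and is positive because $K$ is continuous. Hence $\theta<1$. Put $\beta=(1-\theta)/4$.

There are $B<\infty$ and arbitrarily large $t$ with $\psi(2t)\le B\psi(t)$. Take an integer $r$ with $B^{-1/r}\ge1-\beta$, and cut $[t,2t]$ into $r$ intervals whose endpoints have ratio $\lambda^2=2^{1/r}$. On one of them $\psi$ grows by a factor of at most $B^{1/r}$. So there are arbitrarily large $\tau$ with

$$\psi(\tau/\lambda)\ge(1-\beta)\,\psi(\lambda\tau).\tag{7}$$

Choose $\eta\in(0,1/2)$ so small that

$$(1+\eta)^2\le\lambda,\qquad(1-2\eta)K(\eta)\ge K(0)/\lambda,\qquad(1+\eta)\big(\theta+2\eta K(0)\big)\le\theta+\beta,$$

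and put $s_0=1+1/\eta$. Since $K(z)\le Cz^{-2}$, there is $C_0$ such that $v|\{K>v/2\}|\le C_0\sqrt{v/(2K(0))}$ for all $v>0$. Finally, let

$$\Delta(t)=\int_0^t\sqrt{s/t}\,d\psi(s).$$

*The density.* Let $f$ be the mixture, with weights $2^{-k}$, of the uniform densities on $[0,e_k]$, where $1=e_1\ge e_2\ge\cdots$. Given $e_1,\dots,e_{k-1}$, put $p=2^{1-k}$. Call an observation *clustered* if it comes from a component with index at least $k$. The number $\nu$ of clustered observations is binomial $(n,p)$. Make the following choices in order.

1. Take an integer $n_0\ge\max(k,1/(\eta p))$ such that $P(|\nu-np|\le\eta np)\ge1-1/k$ for all $n\ge n_0$. Take an integer $b\ge8C_0/(\beta p)$, and put $\bar n=2^bn_0$.

2. Take $\gamma>0$ such that, with probability at least $1-1/k$, the unclustered observations among the first $\bar n$ are at distance at least $4\gamma$ from each other and from zero.

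3. Take $\tau$ satisfying (7), and put $h=pK(0)/\tau$ and $e_k=\eta h$. Make $\tau$ so large that $e_k\le\min(\gamma,e_{k-1})$, $K_h(\gamma)\le1$, and
$$\beta p\,\psi(\tau)/2>\psi(s_0)+\psi\big(K(0)\bar n^2\big)+1.\tag{8}$$

4. Put $t_n=2K(0)/(nh)=2\tau/(np)$. Summing a geometric series under the integral gives $\sum_{j=1}^b\Delta(t_{2^jn_0})\le4\psi(\tau)$. So we can take $n=n_k\in\{2n_0,4n_0,\dots,\bar n\}$ with $C_0\Delta(t_n)\le\beta p\,\psi(\tau)/2$.

The probabilities in steps 1 and 2 do not depend on $e_k,e_{k+1},\dots$. From now on, suppose that both events occur for $n=n_k$.

*The criterion at $h$.* Every clustered observation lies in $[0,\eta h]$, and so has

$$f_{nhi}(X_i)\ge(1-2\eta)pK(\eta)/h\ge\tau/\lambda.$$

By (7),

$$\frac1n\sum_i\psi(f_{nhi}(X_i))\ge\frac\nu n(1-\beta)\,\psi(\lambda\tau).\tag{9}$$

For the other term of the criterion we use

$$\int\chi(f_{nh})=\int_0^\infty s\,|\{f_{nh}>s\}|\,d\psi(s).$$

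By Markov's inequality, the range $s\le s_0$ contributes at most $\psi(s_0)$.

Let $g_0$ be the contribution of the clustered observations to $f_{nh}$. Then $g_0(x)\le(\nu/(nh))K((|x|/h-\eta)_+)$. Consequently $g_0\le(1+\eta)\tau$, and

$$u\,|\{g_0>u\}|\le\frac\nu n\big(\theta+2\eta K(0)\big),\qquad u>0.$$

Among the interval $[0,e_k]$ and the unclustered observations, at most one lies within $\gamma$ of any given $x$. The observations farther than $\gamma$ from $x$ contribute at most 1 to $f_{nh}(x)$. For $s\ge s_0$ we have $s-1\ge s/(1+\eta)$, and therefore

$$\{f_{nh}>s\}\subset\{g_0>s/(1+\eta)\}\cup\bigcup_i\{K_h(\cdot-X_i)>ns/2\}.$$

It follows that, for $s\ge s_0$,

$$s\,|\{f_{nh}>s\}|\le\frac\nu n(\theta+\beta)\,I_{s<\lambda\tau}+C_0\sqrt{s/t_n}\,I_{s<t_n}.$$

Integrate this bound and subtract (9). Since $1-\theta-2\beta=2\beta$ and $\nu/n\ge p/2$, step 4 and (8) give

$$C_n(h)\le\psi(s_0)-\beta p\,\psi(\tau)+C_0\Delta(t_n)<-\psi\big(K(0)n^2\big)-1.$$

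On the other hand, $C_n(h')\ge-\psi(K(0)n^2)$ for every $h'\ge n^{-2}$. Thus, at sample size $n_k$, we have $H<n_k^{-2}$ with probability at least $1-2/k$. Lemma 1 completes the proof. □

## 5. Proofs of Theorems 2 and 3

From here on $\psi$ is regular, and constants depend only on $K$, $\psi$ and $\varepsilon$. The one exception is $c_f>0$, which may also depend on $f$. We write $A\preceq B$ for $A\le C(\log n)^CB$.

For a fixed $h\in[\varepsilon/n,n]$, define the functions

$$m=K_h*f,\qquad q=\psi'(m),\qquad w=\frac{q\,(1+m)}{1+f+m},$$

and the numbers

$$N=\frac1h\int qf,\qquad R=\int w\,(K_h^2*f)+n\int w\,(m-f)^2.$$

One may think of $N$ as the effective number of parameters of the estimate, and of $R/n$ as a weighted mean integrated squared error. In Section 7 we prove the following.

(I) $N\le CR$ and $R\ge c_fn^{1/6}$.

(II) With probability at least $1-Cn^{-10}$, $\ R\preceq nD_n(h)+1$.

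(III) With probability at least $1-Cn^{-10}$, $\ n|C_n(h)-\xi_n-D_n(h)|\preceq\sqrt{nD_n(h)+N+1}$.

**Proof of Theorem 3.** Take a grid in $[\varepsilon/n,n]$ with mesh $n^{-2}$ in $\log h$. It has $O(n^2\log n)$ points. By (I)–(III), with probability at least $1-Cn^{-7}$ every grid point satisfies

$$n|C_n(h)-\xi_n-D_n(h)|\preceq\sqrt{nD_n(h)+1},\qquad c_fn^{1/6}\preceq nD_n(h)+1.\tag{10}$$

The functions $\psi$ and $\chi$ are Lipschitz, since $\psi'\le\psi'(0)$ and $\chi'(t)=t\psi'(t)\le\psi(t)\le1$. By (4), moving to the nearest grid point changes $C_n$ and $D_n$ by $O(1/n)$. For $h\ge n$, all the estimates are bounded by $C/n$, so $C_n(h)$ and $D_n(h)$ are within $O(1/n)$ of their values at $h=n$. Thus (10) extends to all $h\ge\varepsilon/n$, which proves (2).

Write $\ell\ge1$ for the factor $C(\log n)^C$ in (2). For $h\ge\varepsilon/n$, put $x=\sqrt{nD_n(H')}$ and $y=\sqrt{nD_n(h)}$. By (2),

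$$x^2-y^2\le\ell(x+y)+3\ell.$$

If $x+y\ge1$, this gives $x-y\le4\ell$. Otherwise $x\le1$. This proves (3). □

**Proof of Theorem 2.** By Lemmas 1 and 2, there are $\varepsilon,\delta\in(0,1)$, depending on $f$, such that $D_n(h)\ge\delta$ for all samples and all $h\le\varepsilon/n$. By Theorem 1 and Lemma 2, $D_n(H)\to0$ almost surely. So eventually $H>\varepsilon/n$, and the infimum of $D_n$ over $h>0$ equals its infimum over $h\ge\varepsilon/n$.

By the Borel–Cantelli lemma, (3) with $H'=H$ and (10) hold for all large $n$, almost surely. Divide (3) by $\inf_h\sqrt{D_n(h)}$ and use the second part of (10). □

**Proof of the Corollary.** Let a superscript $s$ refer to the score $\psi(st)$. The quantities $C_n^s(h)$, $D_n^s(h)$ and $\xi_n^s$ equal those of the score $\psi$ for the data $X_i/s$ and the smoothing factor $h/s$. This proves the invariance, and allows us to assume $\sigma=1$.

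Since $t\psi'(t)\le1$, (5) shows that all three quantities are Lipschitz in $s\in[1/2,2]$, uniformly in $h$ and the sample. In particular, $\sup_h|C_n^{\hat\sigma}(h)-C_n(h)|\to0$ almost surely. The proof of Theorem 1(i) therefore gives $J_n(H)\to0$.

Take $\varepsilon$ as in the proof of Theorem 2. Apply Theorem 3, with $\varepsilon/2$, to the data $X_i/s$ for each $s$ in a grid of mesh $1/n$ in $[1/2,2]$. By the Lipschitz property, almost surely for large $n$, (2) holds with a larger constant for all $s\in[1/2,2]$ and all $h\ge\varepsilon/n$. Hence (3) holds for $H$ and $D_n^{\hat\sigma}$.

Regularity implies that $s\psi'(st)/\psi'(t)$ lies between $s$ and $1/s$ for all $t$. The same is then true of $D_n^s(h)/D_n(h)$, so $D_n^{\hat\sigma}/D_n\to1$ uniformly in $h$. We conclude as in Theorem 2. □

## 6. Two probability inequalities

Call an event *overwhelming* if its complement has probability at most $C\exp(-c\log^3n)$. Both lemmas below use standard arguments. The second rests on a moment inequality of the kind developed by Boucheron, Bousquet, Lugosi and Massart (2005).

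**Lemma 5.** *If $Y_1,\dots,Y_n$ are i.i.d., bounded and nonnegative, then for $t>0$,*

$$P\Big(\Big|\sum_j(Y_j-EY_1)\Big|>(t+1)\Big(\sum_jY_j^2+4nEY_1^2\Big)^{1/2}\Big)\le4e^{-t^2/2}.$$

**Proof.** Let $(Y_j')$ be an independent copy. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $|\sum(Y_j'-EY_1)|\le2(nEY_1^2)^{1/2}$ and $\sum Y_j'^2\le4nEY_1^2$. If the event in the lemma also occurs, then

$$\Big|\sum_j(Y_j-Y_j')\Big|>t\Big(\sum_j(Y_j-Y_j')^2\Big)^{1/2}.$$

The differences are symmetric. By Hoeffding's inequality, applied conditionally on their absolute values, this has probability at most $2e^{-t^2/2}$. □

**Lemma 6.** *Let $Z,Z_1,\dots,Z_n$ be functions of the sample, bounded in absolute value by $Cn^C$, where $Z_i$ does not depend on $X_i$. Put $V=\sum_i(Z-Z_i)^2$. Suppose that $V\preceq|Z|+B$ on an overwhelming event, where $B\ge1$ is deterministic. Then, with probability at least $1-n^{-10}$,*

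$$|Z-EZ|\preceq\sqrt{|EZ|+B}.$$

**Proof.** Let $E_i$ denote expectation given $X_1,\dots,X_i$. The martingale differences of $Z$ are

$$\delta_i=E_i(Z-Z_i)-E_{i-1}(Z-Z_i),$$

so $\delta_i^2\le2E_i[(Z-Z_i)^2]+2E_{i-1}[(Z-Z_i)^2]$.

For $p\ge2$, we have $\|Z-EZ\|_p^2\le p^2\|\sum\delta_i^2\|_{p/2}$ (Burkholder, 1988). The dual form of Doob's maximal inequality states that $\|\sum E_iY_i\|_r\le r\|\sum Y_i\|_r$ for $Y_i\ge0$ and $r\ge1$, and likewise with $E_{i-1}$. Together these give

$$\|Z-EZ\|_p^2\le2p^3\|V\|_{p/2}.$$

Take $p=10\log n$. The complement of the overwhelming event contributes at most $Cn^C\exp(-c\log^2n)\le C$ to $\|V\|_{p/2}$. Hence $x=\|Z-EZ\|_p$ satisfies $x^2\preceq x+|EZ|+B$, and so $x\preceq\sqrt{|EZ|+B}$. Finally, $P(|Z-EZ|>ex)\le e^{-p}$ by Markov's inequality. □

## 7. Some properties of regular scores

It remains to verify (I), (II) and (III). We begin with inequalities for the score itself.

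**Lemma 7.** *For a regular score and all $s,t,u,v\ge0$:*

(a) $c(1+t)^{-2}\le\psi'(t)\le C(1+t)^{-1}$.

(b) *If $1/\Lambda\le(1+s)/(1+t)\le\Lambda$, then*
$$\psi'(s)\le\Lambda^2\psi'(t)\quad\text{and}\quad|\psi'(s)-\psi'(t)|\le2\Lambda^3\psi'(t)\frac{|s-t|}{1+t}.$$

(c) $2d(u,v)\ge\dfrac{\psi'(v)(1+v)}{1+u+v}\,(u-v)^2$.

(d) $2d(u,v)\ge u\,(\psi(u)-\psi(v))^2$.

**Proof.** Concavity gives $t\psi'(t)\le\psi(t)\le1$. The two monotonicity conditions make $\psi'$ locally Lipschitz, with $|\psi''(t)|\le2\psi'(t)/(1+t)$ almost everywhere. Parts (a) and (b) follow.

If $u\le v$, then $\psi'\ge\psi'(v)$ on $[u,v]$, which gives (c). If $u>v$, put $y=(1+u)/(1+v)$ and use $\psi'(s)\ge\psi'(v)(1+v)^2/(1+s)^2$ on $[v,u]$. This gives

$$d(u,v)\ge\psi'(v)(1+v)^2(y-1-\log y)\ge\psi'(v)(1+v)^2\,\frac{(y-1)^2}{2y},$$

and (c) follows again.

For (d) with $v\le u$, concavity gives

$$d(u,v)=\int_v^u(\psi(s)-\psi(v))\,ds\ge\tfrac12(u-v)(\psi(u)-\psi(v))$$

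and $u(\psi(u)-\psi(v))\le(u-v)\psi(u)\le u-v$. For $v>u$, we have $s-u\ge u(\psi(s)-\psi(u))$ on $[u,v]$, because $u\psi'(u)\le1$. Integrate this with respect to $d\psi(s)$. □

**Lemma 8.** *Statement* (I) *holds.*

**Proof.** Choose $r>0$ with $K(r)>0$, and partition the line into intervals of length $rh$. Let $Q$ be one of them, and let $\bar f$ be the average of $f$ over $Q$. We may assume $\bar f>0$.

On $Q$ we have $m\ge c\bar f$ and $K_h^2*f\ge c\bar f/h$. By monotonicity and Lemma 7(b), $q\le C\psi'(\bar f)$ on $Q$. So $Q$ contributes at most $C|Q|\bar f\psi'(\bar f)/h$ to $N$.

On at least half of $Q$ we have $f\le2\bar f$, and hence $w\ge cq$. Since $n\ge\varepsilon/h$, the integrand of $R$ at such a point is at least

$$\frac ch\,q\,\big(\bar f+(m-f)^2\big).$$

If $m\le1+4\bar f$, then $q\bar f\ge c\bar f\psi'(\bar f)$. Otherwise $m-f\ge(1+m)/4$, and $q(m-f)^2\ge c\ge c\bar f\psi'(\bar f)$ by Lemma 7(a). So $Q$ contributes at least $c|Q|\bar f\psi'(\bar f)/h$ to $R$. Summing over $Q$ gives $N\le CR$.

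Since $m\le f^*$, we have $N\ge h^{-1}\int\psi'(f^*)f\ge c_f/h$.

To bound the bias term of $R$, let $\zeta$ be the convolution of $f$ with the standard normal density. The characteristic function of any symmetric density satisfies $1-\hat K(u)\ge c\min(u^2,1)$. By Parseval's identity,

$$\int(f-m)\,\zeta=\frac1{2\pi}\int|\hat f(t)|^2e^{-t^2/2}\big(1-\hat K(ht)\big)\,dt\ge c_f\min(h,1)^2.$$

Lemma 7(a) gives $1/w\le C(1+m)(1+f+m)$. Since $m\le C/h$ and $\zeta$ is a density bounded by one, $\int\zeta^2/w\le C(1+1/h)$. The Cauchy–Schwarz inequality now gives $\int w(m-f)^2\ge c_f\min(h,1)^5$. Therefore

$$R\ge c_f\big(1/h+n\min(h,1)^5\big)\ge c_fn^{1/6}.\qquad\square$$

For the remaining lemmas, let $\mu$ be the law of $X_1$, let $\mu_n$ be the empirical measure, and let $\bar\mu=\mu+\mu_n$. Put

$$a=\frac1{nh}\le\frac1\varepsilon,\qquad\kappa_i(x)=\frac1nK_h(x-X_i)\le K(0)a,$$

$$g=f_{nh}=\sum_i\kappa_i,\qquad g_i=g-\kappa_i,\qquad g_{ij}=g-\kappa_i-\kappa_j.$$

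Also define

$$S_i=\sum_{j\ne i}(q\kappa_i)(X_j)-n\int q\kappa_i\,d\mu,\qquad b_i=n\int w\kappa_i^2.$$

**Lemma 9.** *There is an overwhelming event $G$ on which the following hold.*

(a) *At every $x$, and for every $s\ge0$ with $|s-g(x)|\le2K(0)a$,*

$$1+s\preceq1+m\preceq1+s,\qquad|\psi(s)-\psi(m)|\preceq\sqrt{aq},\qquad|\psi'(s)-q|\preceq\frac{\sqrt{aq}}{1+m}.$$

*In particular, $qg\preceq1$.*

(b) $na\int q\,d\bar\mu\preceq N+1$ *and* $\sum_ib_i^2\preceq R+1$.

(c) $\sum_iS_i^2\preceq N+1$.

**Proof.** Apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $j/n$-quantiles of $\mu$. Any other interval lies between two of these whose masses differ by at most $2/n$. So, on an overwhelming event,

$$|\mu_n(A)-\mu(A)|\preceq\sqrt{\mu(A)/n}+1/n\quad\text{for all intervals }A.$$

The sets $A_v=\{y:K((x-y)/h)>v\}$ are intervals, and

$$g(x)-m(x)=\frac1h\int_0^{K(0)}(\mu_n-\mu)(A_v)\,dv.$$

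The Cauchy–Schwarz inequality gives $|g-m|\preceq\sqrt{a(m+a)}$ everywhere, and the same bound holds for $|s-m|$. Since $a\le1/\varepsilon$, the first assertion of (a) follows. The other two follow from Lemma 7(b), because $q\sqrt{a(m+a)}\le C\sqrt{aq}$ by Lemma 7(a).

The variables $aq(X_i)$ are i.i.d. with values in $[0,C]$, and their sum has mean $N$. The $b_i$ are i.i.d. with values in $[0,C]$, and their sum has mean at most $R$. Bernstein's inequality gives (b).

For (c), apply Lemma 5 conditionally on $X_i$, with $t^2=\log^3n$, to the $n-1$ variables $(q\kappa_i)(X_j)$. Centering with $n$ in place of $n-1$ adds a term whose square is at most $\int q^2\kappa_i^2\,d\mu$. Thus, on an overwhelming event, $S_i^2\preceq n\int q^2\kappa_i^2\,d\bar\mu$ for all $i$. By (a) and (b),

$$\sum_iS_i^2\preceq na\int q^2g\,d\bar\mu\preceq na\int q\,d\bar\mu\preceq N+1.\qquad\square$$

**Lemma 10.** *Statement* (II) *holds.*

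**Proof.** Let $T=n\int w(g-f)^2$ and $T_i=n\int w(g_i-f)^2$. Both are at most $Cn^2$, because $w\le C$, $wf\le C$ and $g\le Cn$. We have $ET=R-\int wm^2$, and $wm\le1$, so $R-1\le ET\le R$. Moreover,

$$T-T_i=2\int w(g-f)\,n\kappa_i-b_i.$$

Each $n\kappa_i$ is a density. On $G$ we have $wg\le qg\preceq1$, so Jensen's inequality gives

$$\sum_i(T-T_i)^2\le8n\int w^2(g-f)^2g+2\sum_ib_i^2\preceq T+R+1.$$

By Lemma 6, $|T-ET|\preceq\sqrt{R+1}$ with probability at least $1-n^{-10}$. This implies $R\preceq T+1$. Finally, on $G$, Lemmas 7(b), 7(c) and 9(a) give $w(g-f)^2\preceq d(f,g)$ at every point. Hence $T\preceq nD_n(h)$. □

**Lemma 11.** *Statement* (III) *holds.*

**Proof.** Define

$$Z=\sum_j\big(\psi(g_j)-\psi(m)\big)(X_j)-n\int\big(\psi(g)-\psi(m)\big)\,d\mu,$$

$$Y=n\int\big(\psi(m)-\psi(f)\big)\,d(\mu_n-\mu).$$

Since $f_{nhj}=ng_j/(n-1)$, concavity gives $0\le\psi(f_{nhj})-\psi(g_j)\le1/(n-1)$. It follows from the definitions that

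$$n|C_n(h)-\xi_n-D_n(h)|\le|Y|+|Z|+2.\tag{11}$$

*The term $Y$.* This is a centered sum of bounded i.i.d. variables. By Bernstein's inequality, on an overwhelming event,

$$Y^2\preceq1+n\int(\psi(m)-\psi(f))^2\,d\mu.$$

On $G$, Lemmas 7(d) and 9(a) bound the last term by

$$2n\int(\psi(g)-\psi(f))^2\,d\mu+2n\int(\psi(g)-\psi(m))^2\,d\mu\preceq nD_n(h)+N.$$

*The mean of $Z$.* As $g_j$ is independent of $X_j$,

$$-EZ=E\int\sum_j\big(\psi(g)-\psi(g_j)\big)\,d\mu.$$

Concavity gives $0\le\psi(g)-\psi(g_j)\le\kappa_j\psi(g)/g$ wherever $g>0$. Hence $|EZ|\le1$.

*The fluctuations of $Z$.* Let

$$Z_i=\sum_{j\ne i}\big(\psi(g_{ij})-\psi(m)\big)(X_j)-n\int\big(\psi(g_i)-\psi(m)\big)\,d\mu.$$

This does not depend on $X_i$, and $|Z|,|Z_i|\le2n$. We have

$$Z-Z_i=\big(\psi(g_i)-\psi(m)\big)(X_i)+\sum_{j\ne i}\big(\psi(g_j)-\psi(g_{ij})\big)(X_j)-n\int\big(\psi(g)-\psi(g_i)\big)\,d\mu.$$

On $G$, Lemma 9(a) shows that both $\psi(g_j)-\psi(g_{ij})$ and $\psi(g)-\psi(g_i)$ differ from $q\kappa_i$ by an amount $\preceq\kappa_i\sqrt{aq}/(1+m)$. Therefore

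$$|Z-Z_i|\preceq\sqrt{aq(X_i)}+|S_i|+U_i,\qquad U_i=\int\frac{n\kappa_i\sqrt{aq}}{1+m}\,d\bar\mu.$$

By Lemma 9(b) and (c), the squares of the first two terms have a sum over $i$ that is $\preceq N+1$. For the third term, the Cauchy–Schwarz inequality gives

$$U_i^2\le\int\frac{n\kappa_i}{1+m}\,d\bar\mu\ \cdot\ na\int\frac{\kappa_i\,q}{1+m}\,d\bar\mu.$$

Apply Lemma 3(b), with $k=K_h$, to both $\mu$ and $\mu_n$. We have $K_h*\mu=m$, $K_h*\mu_n=g$, $1+g\preceq1+m$ and $K_h(0)\le Cn$. So the first factor is $\preceq1$, however large the peaks of $f$ are. Summing over $i$,

$$\sum_iU_i^2\preceq na\int\frac{gq}{1+m}\,d\bar\mu\preceq na\int q\,d\bar\mu\preceq N+1.$$

Thus $\sum_i(Z-Z_i)^2\preceq N+1$ on $G$. By Lemma 6, $|Z|\preceq\sqrt{N+1}$ with probability at least $1-n^{-10}$. Inserting the bounds for $Y$ and $Z$ in (11) proves (III). □

## References

Basu, A., I.R. Harris, N.L. Hjort and M.C. Jones (1998), Robust and efficient estimation by minimising a density power divergence, *Biometrika* **85**, 549–559.

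Birgé, L., N. Magalhães and P. Massart (2015), A new V-fold type procedure based on robust tests, arXiv:1506.04692.

Boucheron, S., O. Bousquet, G. Lugosi and P. Massart (2005), Moment inequalities for functions of independent random variables, *Ann. Probab.* **33**, 514–560.

Bowman, A.W. (1984), An alternative method of cross-validation for the smoothing of density estimates, *Biometrika* **71**, 353–360.

Bregman, L.M. (1967), The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, *USSR Comput. Math. Math. Phys.* **7**, 200–217.

Broniatowski, M., P. Deheuvels and L. Devroye (1989), On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate, *Ann. Statist.* **17**, 1070–1086.

Burkholder, D.L. (1988), Sharp inequalities for martingales and stochastic integrals, *Astérisque* **157–158**, 75–94.

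Chow, Y.S., S. Geman and L.D. Wu (1983), Consistent cross-validated density estimation, *Ann. Statist.* **11**, 25–38.

Devroye, L. (1983), The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates, *Ann. Statist.* **11**, 896–904.

Devroye, L. (1989a), On the non-consistency of the $L_2$-cross-validated kernel density estimate, *Statist. Probab. Lett.* **8**, 425–433.

Devroye, L. (1989b), The double kernel method in density estimation, *Ann. Inst. H. Poincaré Probab. Statist.* **25**, 533–580.

Devroye, L. and A. Krzyżak (1989), An equivalence theorem for $L_1$ convergence of the kernel regression estimate, *J. Statist. Plann. Inference* **23**, 71–82.

Devroye, L. and G. Lugosi (1996), A universally acceptable smoothing factor for kernel density estimates, *Ann. Statist.* **24**, 2499–2512.

Devroye, L. and G. Lugosi (1997), Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes, *Ann. Statist.* **25**, 2626–2637.

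Gneiting, T. and A.E. Raftery (2007), Strictly proper scoring rules, prediction, and estimation, *J. Amer. Statist. Assoc.* **102**, 359–378.

Hall, P. (1983), Large sample optimality of least squares cross-validation in density estimation, *Ann. Statist.* **11**, 1156–1174.

Hall, P. (1987), On Kullback–Leibler loss and density estimation, *Ann. Statist.* **15**, 1491–1519.

Lerasle, M., N. Magalhães and P. Reynaud-Bouret (2015), Optimal kernel selection for density estimation, arXiv:1511.02112.

McDiarmid, C. (1989), On the method of bounded differences, in: *Surveys in Combinatorics 1989* (Cambridge Univ. Press, Cambridge) pp. 148–188.

Parzen, E. (1962), On estimation of a probability density function and mode, *Ann. Math. Statist.* **33**, 1065–1076.

Rosenblatt, M. (1956), Remarks on some nonparametric estimates of a density function, *Ann. Math. Statist.* **27**, 832–837.

Rudemo, M. (1982), Empirical choice of histograms and kernel density estimators, *Scand. J. Statist.* **9**, 65–78.

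Schuster, E.F. and G.G. Gregory (1981), On the nonconsistency of maximum likelihood nonparametric density estimators, in: W.F. Eddy, ed., *Computer Science and Statistics: Proc. 13th Symp. Interface* (Springer, New York) pp. 295–298.

Stone, C.J. (1984), An asymptotically optimal window selection rule for kernel density estimates, *Ann. Statist.* **12**, 1285–1297.

van der Laan, M.J., S. Dudoit and S. Keleş (2004), Asymptotic optimality of likelihood-based cross-validation, *Stat. Appl. Genet. Mol. Biol.* **3**, Article 4.

Wegkamp, M.H. (1999), Quasi-universal bandwidth selection for kernel density estimators, *Canad. J. Statist.* **27**, 409–420.

Zhang, C. (2008), Prediction error estimation under Bregman divergence for non-parametric regression and classification, *Scand. J. Statist.* **35**, 496–523.
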